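\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rem}{rem}

\begin{document}

\title{Motion Planning using Planar Vector Fields: A Tight $\sqrt{\log N}$ Worst-Case Price in Total Turning among $N$ Circular Obstacles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much extra steering a forward-moving unicycle needs when it follows a feedback motion plan which depends on position only. Let $\tau(\bm r)$ be the least total turning of a collision-free path from $\bm r$ to a goal configuration among $N$ disjoint circular obstacles of arbitrary radii. We construct environments in which $\tau$ is bounded by an absolute constant, while every safe, almost globally convergent planar vector field with unique forward integral curves turns by $\Omega(\sqrt{\log N})$ from almost every point of some disk. Conversely, every known environment admits a vector field, smooth outside a closed set of measure zero, whose integral curves are safe, converge to the goal position and orientation, and turn by $O(\tau+\sqrt{(1+\tau)\log N})$. For the best vector field, the worst-case ratio of the total turning to $1+\tau$ is therefore $\Theta(\sqrt{\log N})$. For congruent obstacles we prove the lower bound $\Omega(\sqrt{\log N/\log\log N})$ on this ratio.
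\end{abstract}

\section{Introduction}

A common way to navigate a wheeled robot is to prescribe a direction at each point of the free space and to make the heading of the robot track that direction. Potential fields \cite{Khatib} and navigation functions \cite{Rimon} take the direction from a gradient. Lindemann and LaValle \cite{Lindemann} define it directly on the cells of a decomposition. Panagou \cite{Panagou} uses the family
\begin{equation}\label{family}
\mathbf F_\lambda(\bm r)=\lambda(\bm p^T\bm r)\bm r-\bm p(\bm r^T\bm r),
\end{equation}
in which a dipole ($\lambda=2$) fixes the final position and orientation, and other members are blended in near circular obstacles.

These methods are designed for safety and convergence. The steering which they demand is less well understood. The sharp maneuvers caused by blending are already noted in \cite{Panagou}, and pointwise curvature bounds are the subject of \cite{Qiao}. The accumulated steering, or total turning, is computed for a go-to-goal controller in \cite{Tarshahani}. The closest work to ours is that of Amiri and LaValle \cite{Amiri1} and of Amiri, Sak\c{c}ak and LaValle \cite{Amiri2}, who design vector fields among obstacles so as to reduce total turning, and measure large improvements over \cite{Lindemann} in simulation. Trees with restricted angles \cite{Buchin} and trees with costs for changing edges \cite{Wirth} have been studied under other objectives. We know of no earlier bound which compares the total turning of the best vector field with that of optimal paths as the number of obstacles grows.

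For path length there is nothing to lose, since shortest paths to a common goal can be chosen not to cross. Paths of least turning do cross: two robots which pass through one point with different headings may both prefer to go straight. A vector field forces one of them to yield. The question is how these losses accumulate.

\subsection{Overview}

The lower bound uses a binary hierarchy of obstacles. Two smaller hierarchies are placed behind each obstacle. Paths from the upper one save effort by passing below the obstacle, and paths from the lower one by passing above it. Integral curves cannot do both, so some curve loses a small angle $\delta$ at every level. A single path with a random direction loses only $O(\delta^2)$ per level. This resembles the adversary and averaging argument for metrical task systems \cite{Borodin}. Here the planner knows the whole environment, and the prohibition of crossings plays the role of the unknown future.

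For the upper bound we merge nearly optimal paths into a tree. Priority at a crossing is decided by the rounded remaining effort, then by the rounded direction, and then by the heavy-edge rule of \cite{Sleator}. We thicken the tree into a patchy vector field in the manner of \cite{Ancona}, cover the remaining space with a power diagram \cite{Aurenhammer}, as is done for navigation in \cite{Arslan}, and smooth the result.

\subsection{Contributions and Organization}

All results concern one forward-moving robot which follows integral curves exactly, among at most $N$ disjoint disks. Let $\tau$ denote the optimal total turning. Regarding lower bounds, we show that:
\begin{enumerate}
\item[(i)] the plan of \cite{Panagou}, with blending radius twice the obstacle radius, can be made either to fail or to turn by $N/4$ on a non-null set, while $\tau\le4\pi$;
\item[(ii)] with unequal radii, every plan with unique forward integral curves can be made to turn by $\Omega(\sqrt{\log N})$ while $\tau=O(1)$, even when the obstacles are widely separated;
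\item[(iii)] with equal radii, the same holds with $\Omega(\sqrt{\log N/\log\log N})$, where now $\tau=O(1)$ is asserted on the affected initial positions.
\end{enumerate}
Regarding what can be achieved, we construct:
\begin{enumerate}
\item[(iv)] in every known environment, an almost global plan with prescribed final orientation which turns by $O(\tau+\sqrt{(1+\tau)\log N})$. This matches (ii). Unlike the comparisons in \cite{Amiri1,Amiri2}, it is a guarantee relative to the optimal path from almost every initial position.
\end{enumerate}

Section \ref{notions} fixes the notions used. Section \ref{lower} proves (i) and (ii), Section \ref{upper} proves (iv), and Section \ref{congruent} proves (iii). Section \ref{conclusions} concludes.

\section{Total turning of paths and feedback plans}\label{notions}

The robot has position $\bm r=[x\;\;y]^T$, heading $\theta$ and kinematics
\[
\dot{\bm r}=u\,\bm e(\theta),\qquad \dot\theta=\omega,\qquad u\ge0,
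\]
where $\bm e(\theta)=[\cos\theta\;\;\sin\theta]^T$. For angles, $|\alpha-\alpha'|$ denotes distance on the circle. An \emph{environment} consists of a nonempty family of at most $N$ pairwise disjoint closed disks, where $N\ge2$, and a goal configuration $(\bm r_g,\theta_g)$ with $\bm r_g$ in their complement $\mathcal F$. The disks are already inflated by the radius of the robot and its safety margin. The letters $c,C$, and the constants implied by $O(\cdot)$, are positive and absolute.

\begin{definition}
A \emph{path} is a curve $\bm r(s)=\bm r(0)+\int_0^s\bm e(\theta(s'))\,ds'$, $0\le s<S\le\infty$, with right-continuous heading $\theta$. Its \emph{turning} on an interval is the total variation of $\theta$ there. It is \emph{feasible} if it stays in $\mathcal F$ and tends to $\bm r_g$. Its \emph{effort} is its whole turning plus $|\theta(S^-)-\theta_g|$, and is infinite if the turning is. The infimum of the efforts of the feasible paths from $\bm r$ is $\tau(\bm r)$.
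\end{definition}

Thus the effort is $\int|\omega|\,dt$, with corners executed on the spot. The initial heading is free. Prescribing it adds up to $\pi$, which is why we compare efforts with $1+\tau$.

\begin{definition}\label{plan}
A \emph{feedback plan} assigns a feasible path to each point $\bm r$ of a dense set $\mathcal U\subset\mathcal F$, starting at that point, so that two paths which meet at a point other than $\bm r_g$ coincide from there on. The effort of the path from $\bm r$ is $T(\bm r)$. The plan is \emph{smooth and almost global} if $\mathcal U$ is open and of full measure in $\mathcal F$, the paths are the integral curves of a $C^\infty$ unit vector field on $\mathcal U$, and their headings tend to $\theta_g$.
\end{definition}

A safe, almost globally convergent vector field with unique forward integral curves defines a feedback plan, whether or not it is continuous or a gradient. (A curve which has no right-continuous heading has infinite turning, so the lower bounds hold for it trivially.) If $\varphi$ is the orientation of the field, then under the law $\omega=-k_\omega(\theta-\varphi)+\dot\varphi$ of \cite{Panagou} an initially aligned robot remains aligned, and $\int|\omega|\,dt$ is the turning of its integral curve.

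\textbf{Inscribed polygons:} A polygon inscribed in a path turns no more than the path \cite{Milnor,Sullivan}. A feasible path of finite turning has a limiting heading, hence finite length and positive distance from the obstacles. Therefore every $\bm r\in\mathcal F$ is joined to $\bm r_g$ by a polygonal path in $\mathcal F$ of turning at most $\tau(\bm r)+1$.

\textbf{Bypasses:} If a segment contains a chord of a disk, we may \emph{bypass} the disk along the shorter boundary arc. The arc and its two corners add at most $2\pi$ to the turning.

\section{Turning forced on vector fields}\label{lower}

\subsection{Local blending}

Take $\bm r_g=\bm 0$ and $\theta_g=0$. The integral curves of the dipole $\mathbf F_2$ lie on the $x$-axis and on the circles tangent to it at the origin. The plan of \cite{Panagou} equals the normalized dipole outside the blending disks, and is continuous at their boundary circles. When these disks are disjoint, a new obstacle changes the plan only in its own blending disk. We use no other property of it.

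\begin{proposition}\label{blend}
Let each blending radius be twice the obstacle radius. For every $N$ there is an environment with $\tau\le4\pi$ in which, from a non-null set of initial positions, the integral curves of this plan are infeasible or turn by at least $N/4$.
\end{proposition}

\begin{IEEEproof}
Let $a_k=8^{-k}$. Suppose that $k$ obstacles have been placed, with blending disks in $\|\bm r\|>a_k$. Suppose also that the curves from a non-null subset of $\|\bm r\|>1$ reach the circle $\|\bm r\|=a_k$, and have turned by at least $k/4$ when they first do so. This holds for $k=0$.

These curves continue inward with curvature at most $2/a_k$. Put $\varrho=a_k/(1000N)$. A non-null subset of them cross the circle $\|\bm r\|=a_k/2$ within $\varrho/4$ of one point $\bm o_k$ of that circle. Add the obstacle of center $\bm o_k$ and radius $\varrho$. Each selected curve is unchanged until it enters the new blending disk. Its tangent ray at the entry point passes within $\varrho/2$ of $\bm o_k$, at most $2\varrho$ ahead. If the curve turned by less than $1/4$ over the next length $2\varrho$, it would deviate from that ray by less than $\varrho/2$ and hit the obstacle. So either a non-null set of curves is infeasible, and we stop, or the hypothesis holds for $k+1$. We continue up to $k=N$.

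The disks of radius $a_k/4$ about the points $\bm o_k$ are disjoint. Hence, from any point of $\mathcal F$, one obstacle subtends less than $\pi$ and the others together subtend less than $1$. Both $\bm r$ and $\bm r_g$ thus have a collision-free ray. Joining the two rays by an arc of a large circle gives $\tau(\bm r)\le4\pi$.
\end{IEEEproof}

\subsection{A hierarchy of circular obstacles}

We now construct a single environment which is costly for all plans. Fix integers $b\ge1$ and $n\ge n_0$, where $n_0\ge20$ is a sufficiently large absolute constant. Put
\[
\delta=1/n,\qquad \ell=8bn.
\]
We define closed disks, called \emph{regions}, indexed by the complete binary tree with depths $0,\dots,\ell$. Regions are not obstacles. The root is any disk which does not contain $\bm r_g$.

Consider a region at depth $qn+j<\ell$, where $0\le j<n$. We say that it belongs to \emph{block} $q$ and has \emph{height} $m=n-j$. Its \emph{local frame} has the center of the region as origin, its radius as unit, and $x$-axis at angle $q\pi/4$ to the global one. The region carries an angle $\nu$, its \emph{tilt}. In the local frame it contains:
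\begin{enumerate}
\item[(a)] an obstacle of radius $\delta$ and center $\bm o=\frac14[1\;\;\tan\nu]^T$;
\item[(b)] an upper and a lower child region, of radius $\delta^4$ and centers $[0\;\;\pm\delta^2]^T$.
\end{enumerate}
If $j=0$ the tilt is zero. Otherwise it is the tilt of the parent plus $\delta$ for an upper child, and minus $\delta$ for a lower child. Consequently
\begin{equation}\label{tilt}
|\nu|\le1-m\delta,\qquad 1/4\le\|\bm o\|<0.47.
\end{equation}
The obstacle and the two children are disjoint and lie in the interior of the region. There are $2^\ell-1$ obstacles, and the leaf regions contain none.

\subsection{The effort of a feedback plan}

A feasible path which starts in the interior of a region \emph{exits} it when it first reaches its boundary.

\begin{lemma}\label{block}
Let $\mathcal R$ have height $m$ and tilt $\nu$. For each descendant of $\mathcal R$ lying $m$ levels below it, choose a path of a given feedback plan which starts in the interior of that descendant. Then one of these paths satisfies
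\begin{equation}\label{invariant}
V+|\theta_{\rm out}-\nu|\ge m\delta.
\end{equation}
Here $V$ is its turning between the exits from its descendant and from $\mathcal R$, and $\theta_{\rm out}$ is its heading at the latter exit, in the local frame of $\mathcal R$.
\end{lemma}

\begin{IEEEproof}
We use induction on $m$. The upper and lower children supply paths $\Gamma_+$ and $\Gamma_-$ with
\begin{equation}\label{children}
V_\pm+|\theta_\pm-(\nu\pm\delta)|\ge(m-1)\delta,
\end{equation}
where $V_\pm$ and $\theta_\pm$ are taken at the exit from the child. For $m=1$ this is trivial, with $V_\pm=0$.

Consider the arcs of $\Gamma_\pm$ between the exit from the child and the exit from $\mathcal R$. If one of them has a heading outside $[-1,1]$, then for this path the left side of \eqref{invariant} is at least $1-|\nu|\ge m\delta$, and we are done.

Otherwise both arcs are graphs $y=y_\pm(x)$, with slopes bounded by $\tan1<1.6$. They begin within $\delta^4$ of $[0\;\;\pm\delta^2]^T$. They satisfy $|y|<1/2$ while $x\le1/4$, so both reach the line $x=1/4$ inside $\mathcal R$. Moreover,
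\[
y_+(\delta^4)\ge\delta^2-4.2\,\delta^4>0,\qquad y_-(\delta^4)\le-\delta^2+4.2\,\delta^4<0.
\]
Paths which meet coincide afterwards, so $y_+(1/4)\ge y_-(1/4)$. Both paths avoid the vertical diameter of the obstacle. It follows that
\[
y_+(1/4)>\tfrac14\tan\nu+\delta\qquad\text{or}\qquad y_-(1/4)<\tfrac14\tan\nu-\delta.
\]
The two cases are symmetric, and we treat the first. If all headings on the arc of $\Gamma_+$ were smaller than $\nu+\delta$, then, since $|\nu+\delta|\le1$ and $\frac14\sec^21<0.86$,
\[
y_+(1/4)\le2\delta^2+\tfrac14\tan(\nu+\delta)\le\tfrac14\tan\nu+0.86\,\delta+2\delta^2<\tfrac14\tan\nu+\delta.
\]
So this arc has a heading $\theta^*\in[\nu+\delta,1]$. For $\Gamma_+$ we obtain
\begin{align*}
V+|\theta_{\rm out}-\nu|&\ge V_++|\theta_+-\theta^*|+|\theta^*-\nu|\\
&=V_++|\theta_+-\theta^*|+|\theta^*-(\nu+\delta)|+\delta\ \ge\ m\delta,
\end{align*}
by the triangle inequality and \eqref{children}.
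\end{IEEEproof}

\subsection{The effort of optimal paths}

\begin{lemma}\label{opt}
In this environment $\tau(\bm r)\le C(1+\ell\delta^2)$ for every $\bm r\in\mathcal F$.
\end{lemma}

\begin{IEEEproof}
Choose one unit vector $\bm e$ uniformly at random. The \emph{gate} of a region is its boundary point in the direction $\bm e$ from its center. We first link the gate of a child to the gate of its parent, starting and ending with heading $\bm e$.

Work in the local frame of the parent, and let $\bm c$ be the center of the child, so that $\|\bm c\|=\delta^2$. Take the segment from $\bm c+\delta^4\bm e$ to $\bm e$. Its direction is within $2\delta^2$ of $\bm e$, and so is the direction from $\bm c$ to each of its points. In particular it leaves the child at once, and its two end corners cost at most $4\delta^2$. It may need one of two repairs.

\emph{Case 1: the segment meets the other child.} Then $\bm e$ is within $O(\delta^2)$ of the vertical, which has probability $O(\delta^2)$. We bypass that child at a cost of at most $2\pi$.

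\emph{Case 2: the segment meets the obstacle of the parent.} Then $\bm e$ is within $O(\delta)$ of the direction $\nu$, which has probability $O(\delta)$. We replace the segment by the shortest path around the disk of center $\bm o$ and radius $2\delta$. This is a convex curve, made of two tangents and an arc. By \eqref{tilt} both endpoints are at distance at least $1/5$ from $\bm o$. So each tangent deviates from the segment by at most $2\arcsin(10\delta)$, and the cost is $O(\delta)$. All headings of the new link are within $O(\delta)$ of $\nu$.

Since $|\nu|\le1<\pi/2$ and $n\ge n_0$, the two cases exclude each other, and the link of Case 2 still leaves its child at once and misses the other one. Every link is therefore collision-free and has expected cost $O(\delta^2)$.

Now join $\bm r$ by a segment to the gate of the smallest region containing it. At most three bypasses are needed, for the two children and for the slightly enlarged obstacle of that region. Follow at most $\ell$ links to the gate of the root. Then go straight to $\bm r_g$, bypassing the root if necessary. If $\bm r$ lies in no region, use only this last step. The expected effort is $O(1+\ell\delta^2)$, so some $\bm e$ attains this bound.
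\end{IEEEproof}

\begin{theorem}\label{lowerthm}
There is an absolute constant $C_0$ such that, for all integers $n\ge n_0$ and $b\ge1$, some environment with $2^{8bn}-1$ obstacles has the following properties:
\begin{enumerate}
\item[(i)] the gap between any two obstacles is at least $n/6$ times the larger of their radii;
\item[(ii)] $\tau(\bm r)\le C_0(1+b/n)$ for every $\bm r\in\mathcal F$;
\item[(iii)] for every feedback plan there is an open disk $\mathcal D\subset\mathcal F$ with $T\ge b/2$ on $\mathcal D\cap\mathcal U$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
For (i), use the local frame of the last common ancestor of the regions of the two obstacles. If one obstacle belongs to this ancestor, the larger radius is $\delta$ and the gap is at least $1/4-\delta-2\delta^2\ge1/6$. Otherwise the radii are at most $\delta^5$ and the gap is at least $\delta^2$. Property (ii) is Lemma \ref{opt}.

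Suppose that (iii) fails. Then the interior of each leaf region contains the starting point of a path of effort less than $b/2$, and we select one such path per leaf. For $q=8b-1,\dots,0$, and each region at depth $qn$, use Lemma \ref{block} to select one of the paths already selected below it at depth $(q+1)n$.

Consider the path selected at the root. Let $s_q$ be the parameter at which it exits its region of depth $qn$, so that $s_{8b}<\dots<s_0$. Let $V_q$ be its turning on $[s_{q+1},s_q]$. In the global frame, \eqref{invariant} gives
\[
V_q+|\theta(s_q)-q\pi/4|\ge1,\qquad 0\le q<8b.
\]
For each $0\le i<b$ choose $q\in\{8i,\dots,8i+7\}$ with $|\theta(s_{8i})-q\pi/4|\le\pi/8$. The turning on $[s_{8i+8},s_{8i}]$ is at least
\[
V_q+|\theta(s_q)-\theta(s_{8i})|\ge1-\pi/8>1/2.
\]
Summing over $i$ gives an effort greater than $b/2$, a contradiction.
\end{IEEEproof}

\section{Almost global feedback motion plans with small turning}\label{upper}

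We now fix an arbitrary environment and write
\[
\Phi(\bm r)=\tau(\bm r)+\sqrt{(1+\tau(\bm r))\log N}.
\]
Since $N\ge2$, additive constants are absorbed by multiples of $\Phi$.

\subsection{Merging paths into a tree}

For a segment $\sigma$ of a polygonal path, let $\rem(\sigma)$ be the sum of the corner angles which follow $\sigma$. In a tree rooted at $\bm r_g$, the \emph{route} of a vertex is its path to the root.

\begin{lemma}\label{tree}
Let $M$ polygonal paths end at $\bm r_g$ and meet it only there, and let $L\ge\max\{1,\log_2M\}$ be an integer. Their union contains a plane tree rooted at $\bm r_g$, with all starting points among its vertices, which has the following property. Each vertex $v\ne\bm r_g$ lies on a segment $\sigma$ of one of the given paths such that the route of $v$ turns by at most
\[
46\left(1+4\rem(\sigma)+2\sqrt{L\rem(\sigma)}\right).
\]
\end{lemma}

\begin{IEEEproof}
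\emph{Classes.} For $k\ge1$ put
\[
\varepsilon_k=\tfrac12\min\{1,k/L\},\qquad \Lambda_k=\varepsilon_1+\dots+\varepsilon_k,\qquad\Lambda_0=0.
\]
A segment has \emph{level} $k$ if $\Lambda_{k-1}\le\rem(\sigma)<\Lambda_k$. Levels do not increase along a path. A \emph{piece} is a maximal sequence of consecutive segments of one path with a common level $k$. It turns by less than $\varepsilon_k$.

If the last segment of a piece has direction $\alpha\in[0,2\pi)$, put $j=\lfloor\alpha/\varepsilon_k\rfloor$. The piece has \emph{class} $(k,j)$ and \emph{nominal direction} $j\varepsilon_k$. All its directions are within $2\varepsilon_k\le1$ of the nominal one, so it advances strictly in that direction. Classes are ordered lexicographically.

\emph{The tree.} Subdivide the paths at all their vertices and crossing points, which gives a finite plane graph. A piece is \emph{available} at a vertex $v\neq\bm r_g$ if it contains $v$ other than as its last point. The class of $v$ is the least class of an available piece. A \emph{move} leads from $v$ to the next vertex along an available piece of this class.

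The class of the vertex never increases under a move. If the move ends a piece, it reaches the root or a vertex of smaller class, because the next piece of the same path has smaller level. While the class is constant, moves advance in one fixed direction. Hence the directed graph of all moves is acyclic.

Process the vertices $v\ne\bm r_g$ in a topological order of this graph. For each we choose a piece $Q(v)$, and thereby one move. The predecessors of $v$ are the vertices whose chosen moves lead to $v$. The weight $W(v)$ is the number of paths starting at $v$ plus the weights of its predecessors. If $v$ has predecessors, fix one of largest weight, $v^*$. If $v^*$ and $v$ have the same class, then $Q(v^*)$ is available at $v$, and we set $Q(v)=Q(v^*)$. In all other cases $Q(v)$ is any available piece of least class. Finally, delete the vertices of weight zero. The remaining chosen moves form the tree.

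\emph{The turning of a route.} Let the class of $v$ have level $K$. Split the route of $v$ into maximal \emph{runs} of moves which use one piece. Suppose that a new run begins at a vertex without a change of class. Then the preceding vertex was not the fixed heaviest predecessor, so the weight at least doubles. Weights do not decrease along a route and lie in $[1,M]$, so there are at most $L$ such runs. Every other run is the first of its class.

Charge $5\varepsilon_k$ to a run of level $k$. This pays for its own turning, and for rotating from and to its nominal direction at its two ends. Level $k$ has at most $2\pi/\varepsilon_k+1$ classes, so the total charge is at most
\[
\sum_{k=1}^K5(2\pi+\varepsilon_k)+5L\varepsilon_K\le(10\pi+5)K.
\]
It remains to pay for the changes of nominal direction. Within a level these directions decrease in $[0,2\pi)$, and a change of level costs at most $\pi$. This adds at most $3\pi K$. The route therefore turns by at most $(13\pi+5)K\le46K$.

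Let $\sigma$ be the segment along which $Q(v)$ leaves $v$, so that $\rem(\sigma)\ge\Lambda_{K-1}$. We have $\Lambda_k\ge k^2/(4L)$ for $k\le L$, and $\Lambda_k\ge k/4$ for $k>L$. Thus $K-1\le4\rem(\sigma)+2\sqrt{L\rem(\sigma)}$.
\end{IEEEproof}

\subsection{A piecewise radial vector field}

Let the $i$-th obstacle have center $\bm o_i$ and radius $\varrho_i$, and put $\beta_i(\bm r)=\varrho_i^2-\|\bm r-\bm o_i\|^2$. Take a closed square $\mathcal S$ with the obstacles and $\bm r_g$ in its interior. The power cells
\[
\mathcal C_i=\{\bm r\in\mathcal S:\ \beta_i(\bm r)\ge\beta_j(\bm r)\text{ for all }j\}
\]
are convex polygons with at most $N+3$ sides, and they tile $\mathcal S$. On the $i$-th obstacle $\beta_i\ge0>\beta_j$ for $j\ne i$, so this obstacle lies in the interior of $\mathcal C_i$. The cell boundaries thus form a plane graph in $\mathcal F$ with at most $N(N+3)$ vertices. We call it the \emph{skeleton}.

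From each skeleton vertex $z\ne\bm r_g$ take a polygonal path in $\mathcal F$ of turning at most $\tau(z)+1$, stopped at its first visit to $\bm r_g$. Let $v$ lie on a segment $\sigma$ of this path, and let $A$ be the turning before $\sigma$. Then $A+\rem(\sigma)\le\tau(z)+1$ and $\tau(z)\le A+\pi+\tau(v)$, so $\rem(\sigma)\le\tau(v)+\pi+1$. Lemma \ref{tree} now gives a tree in $\mathcal F$, containing the skeleton vertices, in which
\begin{equation}\label{route}
\text{the route of every vertex $v$ turns by at most }C\Phi(v).
\end{equation}

We define an ordered list of closed convex \emph{patches} in $\mathcal F$, each with an \emph{aim} in its interior. The first patch $\mathcal P_0$ is a small square centered at its aim $\bm r_g$. Next come rectangles around the tree edges $v\to w$, in order of increasing depth, each with aim $w$. Last come rectangles around the skeleton edges, each with one endpoint as its aim. Every rectangle contains its edge in its interior. With $E$ the number of tree edges, we require that:
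\begin{enumerate}
\item[(a)] rectangles of tree edges without a common vertex are disjoint, and $\mathcal P_0$ meets a tree rectangle only if its edge ends at $\bm r_g$;
\item[(b)] from each common point of the rectangles of $v\to w$ and $w\to w'$, the direction to $w'$ is within $1/E$ of the direction of $w'-w$;
\item[(c)] rectangles of two tree edges which end at the same vertex $w$ meet only inside the rectangle of the edge leaving $w$, or inside $\mathcal P_0$ if $w=\bm r_g$;
\item[(d)] two skeleton rectangles meet only inside the union of $\mathcal P_0$ and the tree rectangles.
\end{enumerate}
Conditions (a) and (b) hold once $\mathcal P_0$ is small and all rectangles are close to their edges. Conditions (c) and (d) follow by shrinking the rectangles further in the order of the list, since each common endpoint concerned is interior to $\mathcal P_0$ or to a tree rectangle which is already fixed.

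Define a unit vector field $\mathbf G$ as follows. At a point lying in some patch, $\mathbf G$ points to the aim of the first patch containing that point. At the other points of $\mathcal C_i\cap\mathcal F$ it points away from $\bm o_i$. At the other points outside $\mathcal S$ it points to $\bm r_g$. The aim of every patch except $\mathcal P_0$ is interior to an earlier patch, so $\mathbf G$ is defined on $\mathcal F\setminus\{\bm r_g\}$.

\begin{lemma}\label{radial}
From every $\bm r\in\mathcal F\setminus\{\bm r_g\}$, following $\mathbf G$ gives a feasible polygonal path of turning at most $C\Phi(\bm r)$.
\end{lemma}

\begin{IEEEproof}
Outside the patches the robot moves along a collision-free straight leg, and meets a patch before it reaches the skeleton. In a patch it moves towards the aim and, by convexity, stays in the patch until it meets an earlier one. By (d), at most one leg is governed by a skeleton rectangle. If the robot then enters $\mathcal P_0$, its turning is at most $2\pi$.

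Otherwise its next leg is governed by the rectangle of a tree edge $v\to w$. By (a) and (c), the following legs are governed by the successive edges of the route of $w$, and finally by $\mathcal P_0$. The last switch makes no corner, since the aim remains $\bm r_g$. By (b) and \eqref{route}, the turning is at most $3\pi+2+C\Phi(w)$. Finally, $w$ is joined to $\bm r$ by at most three segments in $\mathcal F$, so $\tau(w)\le\tau(\bm r)+3\pi$.
\end{IEEEproof}

\subsection{Blending without additional turning}

\begin{lemma}\label{smooth}
There is a $C^\infty$ unit vector field on an open subset $\mathcal U$ of full measure in $\mathcal F$, whose integral curves stay in $\mathcal U$ until they reach $\bm r_g$ and turn by at most $C\Phi(\bm r)$ from the initial point $\bm r$. The set $\mathcal U$ contains a punctured disk about $\bm r_g$, on which the field points to $\bm r_g$.
\end{lemma}

\begin{IEEEproof}
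Let $Z$ be the finite set of points, other than $\bm r_g$, at which two nonparallel sides of patches meet. Remove from the boundary of each patch all earlier patches and the set $Z$. What remains is a finite family of disjoint open segments, the \emph{interfaces}. Away from the interfaces, $Z$ and $\bm r_g$, the field $\mathbf G$ is locally one radial field.

Along each side of an interface $\mathbf G$ is also one radial field, so its normal component has constant sign. On the inner side it points strictly into the patch. Call the interface an \emph{entry} if it does so on the outer side as well. A path which avoids $Z$ meets interfaces, after its start, only by crossing entries transversally.

Let $\mathcal U$ consist of the points whose paths, starting point included, avoid $Z$ and all interfaces which are not entries. This set is forward invariant, and it is open by transversality. Every leg lies on a line through one of finitely many centers, the number of legs is bounded, and a leg which starts on an interface is transversal to it. Tracing legs backwards from $Z$ therefore shows that $\mathcal F\setminus\mathcal U$ lies in finitely many lines, and that it contains only finitely many points of each entry.

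So $\mathcal U$ meets the entries in finitely many open intervals. For one such interval choose coordinates in which it is $(\xi_0,\xi_1)\times\{0\}$ and is crossed upwards. The path through $(\xi,0)$ is locally
\begin{equation}\label{corner}
x=\xi+\mu_-(\xi)\,y+\big(\mu_+(\xi)-\mu_-(\xi)\big)\max\{y,0\}.
\end{equation}
The functions $\mu_\pm$ are affine, since both fields are radial with centers off the line $y=0$. Put $h(\xi)=\eta(\xi-\xi_0)^2(\xi_1-\xi)^2$. The arcs \eqref{corner} with $|y|\le h(\xi)$ fill a lens which is tangent to the interval at its ends. For small $\eta>0$ the lenses are pairwise disjoint, lie in $\mathcal U$, and meet no other interface.

Let $g$ be smooth and convex, with $g(y)=\max\{y,0\}$ for $|y|\ge1$. In \eqref{corner} replace $\max\{y,0\}$ by $h(\xi)\,g(y/h(\xi))$. For $|y|=O(\eta)$ the new expression has $\partial x/\partial\xi=1+O(\eta)>0$. It agrees with the old one for $|y|\ge h(\xi)$, and in the limit at $\xi_0$ and $\xi_1$. The new arcs therefore fill the same lens exactly once, and together with the unchanged legs they form a smooth foliation.

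Each new arc has monotone slope and the same end directions as before. Its turning thus equals the angle of the corner which it replaces. The unit tangent field of the foliation inherits the bound of Lemma \ref{radial} from initial points outside the lenses. From an initial point $\bm r$ in a lens, the curve leaves that lens after turning by at most $\pi$, at a point where $\tau\le\tau(\bm r)+2\pi$. This changes only the constant.
\end{IEEEproof}

\subsection{The motion plan and its optimality}

\begin{theorem}\label{upperthm}
Every environment with at most $N$ disjoint circular obstacles admits a smooth and almost global feedback plan with
\[
T(\bm r)\le C\left(\tau(\bm r)+\sqrt{(1+\tau(\bm r))\log N}\right)\qquad\text{for all }\bm r\in\mathcal U.
\]
\end{theorem}

\begin{IEEEproof}
Only the final orientation remains to be fixed. Take $\bm r_g=\bm 0$ and $\bm p=\bm e(\theta_g)$ in \eqref{family}. Choose $a>0$ so that the field of Lemma \ref{smooth} is radial on $0<\|\bm r\|\le a$. Let $\chi$ be smooth and nonincreasing, equal to $1$ near $0$ and to $0$ near $a$. On this punctured disk use the normalization of
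\[
-\frac{\bm r}{\|\bm r\|}+\chi(\|\bm r\|)\,\frac{\mathbf F_1(\bm r)}{\|\bm r\|^2}.
\]
In polar coordinates $(R,\psi)$, with $\psi$ measured from $\bm p$, this field reads
\[
\dot R=-1,\qquad \dot\psi=\chi(R)\sin\psi/R.
\]
For $\psi\in(0,2\pi)$ the angle $\psi$ tends monotonically to $\pi$ as $R\to0$, since $\int_0^a\chi(R)\,dR/R$ diverges. The heading is $\theta_g+\psi+\pi-\arctan(\chi\sin\psi)$. It tends to $\theta_g$ and has variation at most $\pi+3$.

The ray $\psi=0$ belongs to a single integral curve. This curve has measure zero, and it is closed in $\mathcal U$ because the point at which a path enters the disk depends continuously on its start. Removing it from $\mathcal U$ gives the required plan.
\end{IEEEproof}

Define the worst-case price of a feedback plan as
\[
\Pi(N)=\sup_{\text{environments}}\ \inf_{\text{plans}}\ \sup_{\bm r\in\mathcal U}\frac{T(\bm r)}{1+\tau(\bm r)},
\]
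where the environments have at most $N$ obstacles of arbitrary radii.

\begin{theorem}\label{price}
As $N\to\infty$, $\Pi(N)=\Theta(\sqrt{\log N})$, whether the infimum ranges over all feedback plans or only over the smooth and almost global ones. More generally, for $2C_0\le B\le c\log N$ there is an environment with at most $N$ obstacles and $\tau\le B$, in which every plan has $T\ge c\sqrt{B\log N}$ at all points of $\mathcal U$ in some open disk.
\end{theorem}

\begin{IEEEproof}
Theorem \ref{upperthm} gives $\Pi(N)=O(\sqrt{\log N})$. For the second statement put
\[
k=\lfloor B/(2C_0)\rfloor,\qquad n=\left\lfloor\sqrt{(\log_2N)/(8k)}\right\rfloor,\qquad b=kn.
\]
If $c$ is small enough, then $n\ge n_0$. Theorem \ref{lowerthm} gives at most $N$ obstacles, $\tau\le C_0(1+k)\le B$, and $T\ge kn/2\ge c\sqrt{B\log N}$. The choice $B=2C_0$ gives the lower bound on $\Pi(N)$.
\end{IEEEproof}

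\begin{remark}
The square-root term of Theorem \ref{upperthm} is thus sharp in both of its variables. The plan is within a constant factor of optimal wherever $\tau\ge\log N$. The constants have not been optimized, and the lower bound exceeds the optimal effort only for very large $N$. It excludes a constant-factor guarantee, while Theorem \ref{upperthm} shows that the linear loss in Proposition \ref{blend} is avoidable.
\end{remark}

\begin{remark}
The plan of Theorem \ref{upperthm} uses the whole map, and we claim no bound on its pointwise curvature or its construction time. The lower bounds do not apply to controllers with memory, to robots which deviate from the integral curves, or to fields which are reshaped for each initial configuration as in \cite{DIVAL}.
\end{remark}

\section{Extension to congruent obstacles}\label{congruent}

The radii in Theorem \ref{lowerthm} vary widely. Most of the lower bound survives when they are equal.

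\begin{theorem}\label{unit}
For all large $N$ there is an environment of at most $N$ unit disks with the following property. For every feedback plan there is an open disk $\mathcal D\subset\mathcal F$ such that $\tau\le C$ on $\mathcal D$ and $T\ge c\sqrt{\log N/\log\log N}$ on $\mathcal D\cap\mathcal U$.
\end{theorem}

\begin{IEEEproof}
Center unit disks on a triangular lattice of spacing $2.1$. They are disjoint. Adjacent parallel lattice rows are at most $2.1\sqrt3/2<2$ apart, and a line parallel to no row comes arbitrarily close to lattice points. So every line meets the interior of a disk. By periodicity and compactness there are $H,\kappa>0$ such that every path of length $H$ which avoids these disks turns by at least $\kappa$. Indeed, otherwise translates of longer and longer paths with turning tending to zero would have a subsequence converging to a line which meets no interior.

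Take the environment of Theorem \ref{lowerthm} with $b=n$, scaled so that its smallest obstacle has radius $H\lceil n/\kappa\rceil+2$. Replace each obstacle, of radius $\varrho$ say, by the lattice disks contained in the concentric disk of radius $2\varrho$. The doubled obstacles are still disjoint from each other and from the leaf regions. The proof of Lemma \ref{opt}, applied to the doubled obstacles with radius $3\delta$ in Case 2, gives $\tau\le C$ on the leaf regions.

A path from a leaf region which touches an original obstacle must cross the annulus between the radii $2\varrho-2$ and $\varrho$. All lattice disks meeting this annulus are present, so the path turns by at least $n$. Hence the paths of effort less than $n/2$ from the leaves avoid the original obstacles. These are the only paths used in the proof of Theorem \ref{lowerthm}(iii), which therefore gives $T\ge n/2$ in the interior of some leaf region.

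The root has radius $n^{O(n^2)}$, so there are $n^{O(n^2)}$ unit disks. We can thus take $n$ of order $\sqrt{\log N/\log\log N}$.
\end{IEEEproof}

\section{Conclusions}\label{conclusions}

Among $N$ disjoint circular obstacles of arbitrary radii, following the best planar vector field costs a worst-case factor $\Theta(\sqrt{\log N})$ in total turning, measured against one plus the optimum. The loss comes solely from the fact that integral curves cannot cross, so neither non-gradient fields nor discontinuous ones remove it. A field which is smooth outside a closed null set attains this order, together with safety and convergence to the goal orientation. For congruent obstacles a gap of order $\sqrt{\log\log N}$ remains. It is also open how closely the optimal order can be approached by a field built from locally sensed obstacles.

\begin{thebibliography}{99}
\bibitem{Khatib} O. Khatib, ``Real-time obstacle avoidance for manipulators and mobile robots,'' \emph{Int. J. Robotics Research}, vol. 5, no. 1, 1986.
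\bibitem{Rimon} E. Rimon and D. E. Koditschek, ``Exact robot navigation using artificial potential functions,'' \emph{IEEE Trans. Robotics and Automation}, vol. 8, no. 5, 1992.
\bibitem{Lindemann} S. R. Lindemann and S. M. LaValle, ``Simple and efficient algorithms for computing smooth, collision-free feedback laws over given cell decompositions,'' \emph{Int. J. Robotics Research}, vol. 28, no. 5, 2009.
\bibitem{Panagou} D. Panagou, ``Motion planning and collision avoidance using non-gradient vector fields,'' arXiv:1404.5828, 2014.
\bibitem{Qiao} Y. Qiao \emph{et al.}, ``Curvature-constrained vector field for motion planning of nonholonomic robots,'' arXiv:2504.02852, 2025.
\bibitem{Tarshahani} A. Tarshahani, A. \.{I}\c{s}leyen, and \"O. Arslan, ``Total turning and motion range prediction for safe unicycle control,'' arXiv:2311.12532, 2023.
\bibitem{Amiri1} A. Amiri and S. M. LaValle, ``Smooth feedback motion planning with reduced curvature,'' arXiv:2604.01614, 2026.
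\bibitem{Amiri2} A. Amiri, B. Sak\c{c}ak, and S. M. LaValle, ``Planning smooth and safe control laws for a unicycle robot among obstacles,'' arXiv:2604.17212, 2026.
\bibitem{Buchin} K. Buchin, B. Speckmann, and K. Verbeek, ``Angle-restricted Steiner arborescences for flow map layout,'' \emph{Algorithmica}, vol. 72, no. 2, 2015.
\bibitem{Wirth} H.-C. Wirth and J. Steffan, ``Reload cost problems: minimum diameter spanning tree,'' \emph{Discrete Applied Mathematics}, vol. 113, 2001.
\bibitem{Borodin} A. Borodin, N. Linial, and M. E. Saks, ``An optimal on-line algorithm for metrical task system,'' \emph{J. ACM}, vol. 39, no. 4, 1992.
\bibitem{Sleator} D. D. Sleator and R. E. Tarjan, ``A data structure for dynamic trees,'' \emph{J. Computer and System Sciences}, vol. 26, no. 3, 1983.
\bibitem{Ancona} F. Ancona and A. Bressan, ``Patchy vector fields and asymptotic stabilization,'' \emph{ESAIM: Control, Optimisation and Calculus of Variations}, vol. 4, 1999.
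\bibitem{Aurenhammer} F. Aurenhammer, ``Power diagrams: properties, algorithms and applications,'' \emph{SIAM J. Computing}, vol. 16, no. 1, 1987.
\bibitem{Arslan} \"O. Arslan and D. E. Koditschek, ``Exact robot navigation using power diagrams,'' in \emph{Proc. IEEE Int. Conf. Robotics and Automation}, 2016.
\bibitem{Milnor} J. W. Milnor, ``On the total curvature of knots,'' \emph{Annals of Mathematics}, vol. 52, no. 2, 1950.
\bibitem{Sullivan} J. M. Sullivan, ``Curves of finite total curvature,'' in \emph{Discrete Differential Geometry}, Oberwolfach Seminars, vol. 38. Birkh\"auser, 2008.
\bibitem{DIVAL} Y. Qiao, X. He, A. Zhuo, Z. Sun, W. Bao, and Z. Li, ``DIVAL: Diffeomorphic vector-field alignment for nonholonomic motion planning,'' arXiv:2611.14918, 2026.
\end{thebibliography}

\end{document}
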